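# When is calibration unnecessary for a propensity spline? A five-thirds moment threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Propensity spline prediction imputes a missing outcome from a penalized spline of the logit of the response propensity. Little and An conjectured that spline predictions need no calibration by weighted residuals. We ask how variable the inverse-propensity weights can be before this fails, for a cubic smoothing spline tuned by restricted maximum likelihood. An inequality valid for every data set bounds the calibration term by $n^{-1/2}$ times quantities that include a sample moment of the respondents' weights. The order of this moment must exceed 8/3, which corresponds to 5/3 in the population.

The exponent is sharp. We study a model with known propensity bounded away from one, weights with tail index $\kappa$, constant error variance and a smooth nonlinear regression. Prediction is efficient if $\kappa>5/3$. If $\kappa<5/3$, a quadratic regression can produce an error of order $n^{-4\kappa/(5\kappa+5)+o(1)}$, although the calibrated estimator is efficient whenever $\kappa>1$. In the same model, multiplying the roughness penalty by the 2/5 power of the propensity makes prediction efficient for every $\kappa>1$.

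KEYWORDS: double robustness, missing at random, penalized splines, restricted maximum likelihood, weak overlap

## 1. Introduction

When an outcome is missing at random, its mean can be estimated by predicting the missing values, by weighting the respondents, or by calibrating the predictions with weighted residuals (Robins, Rotnitzky and Zhao, 1994). Little and An (2003) proposed predicting from a penalized spline of the propensity logit, fitted as a linear mixed model. They conjectured that a spline leaves nothing for calibration to correct. Their simulations agreed, but the covariates, and hence the true weights, were bounded.

Prediction is most attractive when some weights are large. We therefore ask how large they may be if the amount of smoothing is left to the likelihood. There are three findings.

(a) Maximizing the likelihood calibrates the fit automatically, given weights with slightly more than 5/3 moments. Section 3 proves this as a deterministic inequality. It allows estimated propensities and additional parametric terms, and it assumes no model for the outcome.

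(b) The exponent 5/3 is sharp. Section 4 considers a known propensity, weights with a power tail, constant error variance and a smooth nonlinear regression. With tail index between 1 and 5/3, the calibrated estimator is efficient, while prediction can fail to be root-$n$ consistent. The error has a closed form in the example we give.

(c) In that model, the failure can be repaired within the mixed model by letting the penalty depend on the propensity (Section 5).

Earlier work on propensity splines concentrated on consistency (Little and An, 2003; Zhang and Little, 2009). Including the weight as an unpenalized regressor gives exact calibration (Firth and Bennett, 1998; Bang and Robins, 2005), but changes the model. A smooth weight function is known to reduce the need for undersmoothing (Newey, 1994; see also Bickel and Ritov, 2003). Series imputation is efficient under growth conditions on the basis (Chen, Hong and Tarozzi, 2008; Han and Ding, 2026).

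The closest results concern kernel ridge regression with deterministic tuning. Hirshberg, Maleki and Zubizarreta (2019) prove efficiency under strict overlap, and Tuo and Zou (2024) treat general linear functionals on compact domains. Mou et al. (2023) obtain minimax rates without overlap by undersmoothing, and use a cross-validated fit as a suboptimal comparator in simulations. Weighting with heavy tails is studied by Khan and Tamer (2010), Ma and Wang (2020) and Dorn (2026). To our knowledge, no previous result determines how much overlap a likelihood-tuned spline needs.

## 2. Spline prediction and calibration

Let $R=1$ if $Y$ is observed and $R=0$ otherwise. Write $\pi$ for the response propensity, $w=1/\pi$ for the weight, and $X=\log(w-1)$ for the log odds of nonresponse. Let $U$ be an optional vector of parametric terms, and let $P_n$ denote the average over all $n$ cases. The predictions $\hat Y=\hat f(X)+\hat\gamma^TU$ minimize

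$$P_n\big[R\{Y-f(X)-\gamma^TU\}^2\big]+\lambda J(f),\qquad J(f)=\int f''(x)^2(1+e^x)^{-\eta}\,dx. \tag{1}$$

We write $J(f,g)$ for the associated bilinear form. The standard penalty has $\eta=0$. It gives the cubic smoothing spline, the many-knot limit of the linear spline with equally spaced knots used by Little and An. The alternative $\eta=2/5$ is studied in Section 5.

The prediction and calibration estimators of $\mu=E(Y)$ are

$$\hat\mu_P=P_n\{RY+(1-R)\hat Y\},\qquad \hat\mu_C=P_n\{\hat Y+Rw(Y-\hat Y)\}.$$

They differ by

$$\hat\mu_C-\hat\mu_P=P_n\{Re^X(Y-\hat Y)\}. \tag{2}$$

We use the usual spectral form of the fit (Wahba, 1985, 1990). Functions with $g(0)=g'(0)=0$ and $J(g)<\infty$ form a reproducing kernel Hilbert space with squared norm $J$. Let $\Omega$ be its Gram matrix at the respondents' scores. Compress $\Omega/n$ to the orthogonal complement of the fixed effects $(1,X,U)$. Denote the resulting eigenvalues by $k_1\ge\dots\ge k_N\ge0$ and the orthonormal eigenvectors by $\mathbf a_j$.

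Let $z_j$ be the inner product of $\mathbf a_j$ with the respondents' outcomes; we assume that not all $z_j$ vanish. Define $g_j$ in the same way from the values $g(X_i)$, and put $s_j=k_j/(k_j+\lambda)$. The residual vector is $\sum_j(1-s_j)z_j\mathbf a_j$. Moreover,

$$\sum_jg_j^2\le nP_n(Rg^2),\qquad \sum_jg_j^2/k_j\le nJ(g), \tag{3}$$

with $g_j=0$ whenever $k_j=0$. The second bound is Bessel's inequality, since the representers of the functionals $g\mapsto g_j$ are $J$-orthogonal with squared norms $nk_j$.

The restricted maximum likelihood (REML) estimate $\hat\lambda$ is a global minimizer, over $n^{-2}\le\lambda\le\infty$, of

$$N\log Q(\lambda)+\Lambda(\lambda),\qquad Q(\lambda)=\sum_j(1-s_j)z_j^2,\quad \Lambda(\lambda)=\sum_j\log(1+k_j/\lambda). \tag{4}$$

The variance estimate is $\hat\sigma^2=Q(\hat\lambda)/N$. The lower limit on $\lambda$ acts like a cap on the number of knots and allows of order $\sqrt n$ degrees of freedom. Both estimators are evaluated at $\hat\lambda$. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

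## 3. Does the likelihood do the calibrating?

Put $M=P_n\{R(1+|X|)^4e^{\eta|X|}\}$ and $W_\nu=\{P_n(Rw^\nu)\}^{1/\nu}$. In this section the scores $X_i$ are arbitrary real numbers and $w_i=1+e^{X_i}$. In particular, they may be estimated from the same sample by any method.

**Theorem 1.** *Let $\eta=0$ and $\nu>8/3$. There is a constant $C_\nu$, depending only on $\nu$, such that for every data set and every choice of $U$,*

$$|\hat\mu_C-\hat\mu_P|\le C_\nu\,\hat\sigma\,M^{1/8}\,W_\nu\,\min(1,\hat\lambda+n^{-1})^{3/8-1/\nu}\;n^{-1/2}.$$

Suppose that $\hat\sigma$, $M$ and $W_\nu$ are bounded in probability. Then calibration changes the estimate by $O_p(n^{-1/2})$, and by $o_p(n^{-1/2})$ if also $\hat\lambda\to0$ in probability. For the true weights $E(Rw^\nu)=E(w^{\nu-1})$, which explains the population exponent 5/3.

The proof uses two lemmas. The first is a partition argument in the style of Birman and Solomyak (1967).

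**Lemma 1.** *For $0\le\eta\le1$ we have $k_j\le CMj^{-4}$. Hence $\sum_jk_j\le CM$ and $\sum_js_j\le\Lambda(\lambda)\le C(M/\lambda)^{1/4}$.*

*Proof.* Each $k_j$ is at most the $j$th eigenvalue of the quadratic form $P_n(Rg^2)$ relative to $J(g)$, on functions with $g(0)=g'(0)=0$. Taylor's formula gives $g(x)^2\le2|x|^3e^{\eta|x|}J(g)$, so $k_1\le2M$.

The measure $(1+|x|)^{-4/3}dx$ has total mass 6. For an integer $l\ge1$, cut the line at 0 and at no more than $7l$ other points. Choose the cuts so that every open piece has mass at most $1/l$ under this measure and contributes at most $M/l$ to $M$.

Suppose that $g$ and $g'$ vanish at every cut. Let $x$ lie in a piece $I$ whose end nearer to 0 is $a$. Then $|x-a|\le(1+|x|)^{4/3}/l$, and

$$g(x)^2\le|x-a|^3\Big|\int_a^xg''^2\Big|\le2(1+|x|)^4e^{\eta|x|}\,l^{-3}\int_Ig''(t)^2(1+e^t)^{-\eta}dt .$$

Summing gives $P_n(Rg^2)\le2Ml^{-4}J(g)$. At most $14l$ linear constraints were imposed, so $k_{14l+1}\le2Ml^{-4}$ by the min–max principle. The bound on $\Lambda$ follows from $\int_0^\infty\log(1+a/t^4)\,dt=Ca^{1/4}$. ∎

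**Lemma 2.** *Let $\eta=0$. For every $g$ with $J(g)<\infty$ and every $q\in[1/n,1]$,*

$$|P_n\{Rg(Y-\hat Y)\}|\le C\hat\sigma M^{1/8}n^{-1/2}\min(q,\hat\lambda+n^{-1})^{3/8}\{J(g)+P_n(Rg^2)/q\}^{1/2}.$$

*Proof.* Evaluate $s_j$ at $\hat\lambda$. The left side is $|S|/n$, where $S=\sum_jg_j(1-s_j)z_j$.

First let $\hat\lambda\ge2n^{-2}$. Then $\lambda'=\min(q,\hat\lambda/2)$ lies in the search range; write $s_j'$ for the corresponding values. Optimality in (4) gives $N\log\{Q(\hat\lambda)/Q(\lambda')\}\le\Lambda(\lambda')$. Since $1-1/t\le\log t$, it follows that

$$Q(\hat\lambda)-Q(\lambda')\le\hat\sigma^2\Lambda(\lambda').$$

Now $s_j'-s_j=(1-\lambda'/\hat\lambda)s_j'(1-s_j)$, so

$$\sum_js_j'(1-s_j)z_j^2\le2\hat\sigma^2\Lambda(\lambda').$$

The ratio $(1-s_j)/s_j'$ is at most $1+q/k_j$ if $\lambda'=q$, and at most $\hat\lambda/k_j$ if $\lambda'=\hat\lambda/2$. In both cases it is at most $2\lambda'(1/q+1/k_j)$. The Cauchy–Schwarz inequality and (3) give

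$$S^2\le4n\hat\sigma^2\lambda'\Lambda(\lambda')\{P_n(Rg^2)/q+J(g)\},$$

and Lemma 1 completes this case.

If $\hat\lambda<2n^{-2}$, then $S^2\le Q(\hat\lambda)\sum_j(1-s_j)g_j^2\le N\hat\sigma^2\,n\hat\lambda J(g)\le2\hat\sigma^2J(g)$. This suffices because $M\ge1/n$ and $\min(q,\hat\lambda+n^{-1})\ge1/n$. ∎

**Proof of Theorem 1.** Fix a smooth $\chi$, supported in $(-1,1)$, with $\sum_{l\in\mathbb Z}\chi(x-l)=1$. Apply Lemma 2 to $g(x)=e^x\chi(x-l)$ with

$$q=q_l=P_n\{R\,1(|X-l|<1)\}.$$

Indices with $q_l=0$ contribute nothing to (2). For the others, $J(g)+P_n(Rg^2)/q_l\le Ce^{2l}$. Markov's inequality gives $q_l\le(W_\nu e^{1-l})^\nu$. With $t=\min(1,\hat\lambda+n^{-1})$, we obtain

$$|\hat\mu_C-\hat\mu_P|\le C\hat\sigma M^{1/8}n^{-1/2}\sum_le^l\min\{(W_\nu e^{1-l})^\nu,t\}^{3/8}.$$

Since $3\nu/8>1$, the terms decrease geometrically on both sides of the point where $e^l=eW_\nu t^{-1/\nu}$. The sum is therefore at most $C_\nu W_\nu t^{3/8-1/\nu}$. ∎

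## 4. Heavy-tailed weights

### 4.1. The threshold

From now on the cases are independent and identically distributed, $X$ is the true score, and there is no $U$. Missingness at random and the balancing property (Rosenbaum and Rubin, 1983) give $\Pr(R=1\mid X,Y)=1/(1+e^X)$. We assume the following.

**(A1)** $X$ has a density $p$ supported on $[x_0,\infty)$. For some $\kappa>0$, the function $p(x)e^{\kappa x}$ is bounded away from zero and infinity there.

**(A2)** $Y=m(X)+\varepsilon$, where $E(\varepsilon\mid X)=0$, $E(\varepsilon^2\mid X)=\sigma^2>0$ and $E(\varepsilon^4\mid X)$ is bounded. The derivative $m''$ is continuous, bounded and not identically zero.

Under (A1), $\Pr(w>t)$ is of order $t^{-\kappa}$. The semiparametric variance bound for the data $(X,R,RY)$ is $\operatorname{var}m(X)+\sigma^2E(w)$ (Robins et al., 1994; Hahn, 1998), which is finite exactly when $\kappa>1$. We call an estimator *efficient* if it equals

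$$P_n\{m(X)+Rw\varepsilon\}+o_p(n^{-1/2}).$$

It is then asymptotically normal and attains the bound. Put $\beta=\kappa+1$.

**Theorem 2.** *Assume (A1) and (A2), and use the standard penalty $\eta=0$.*

*(a) If $\kappa>5/3$, then $\hat\mu_P$ is efficient.*

*(b) If $\kappa>1$, then $\hat\mu_C$ is efficient.*

*(c) Suppose that $0<\kappa<5/3$, $m(x)=x^2$, and $p(x)e^{\kappa x}\to c_0$ as $x\to\infty$. Then*

$$\hat\mu_P-\mu=-\{1+o_p(1)\}\;\frac{2\beta^{1-4/\beta}\,\Gamma(\kappa/\beta)^3}{\Gamma(1/\beta)}\;c_0^{1/\beta}\,\hat\lambda^{\kappa/\beta},\qquad \hat\lambda=n^{-4/5+o_p(1)}.$$

*In particular, $\sqrt n(\hat\mu_P-\mu)\to-\infty$ in probability.*

Parts (b) and (c) show that Theorem 1 cannot be extended to any $\nu<8/3$: take $\max(1,\nu-1)<\kappa<5/3$. In case (c), any interval centered at $\hat\mu_P$ with length $O_p(n^{-1/2})$ has coverage tending to zero.

The mechanism is extrapolation. The likelihood chooses $\lambda\approx n^{-4/5}$ to suit the bulk of the respondents. The spline then stops bending where the density of respondents falls to $\lambda$. About $n^{1/5}$ respondents lie beyond that point, together with a fraction $\lambda^{\kappa/\beta}$ of the whole sample. This fraction exceeds $n^{-1/2}$ when $\kappa<5/3$.

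Sections 4.2 and 4.3 also serve Section 5. In them, either $\eta=0$, or $\eta=2/5$ and $\kappa>1$. We use this notation:

- $p_1=\pi p$ and $p_0=(1-\pi)p=e^xp_1$, of orders $e^{-\beta x}$ and $e^{-\kappa x}$ respectively;
- $b=(1+e^x)^{-\eta}$, of order $e^{-\eta x}$;
- $m_n$ equals $m$ up to $(2/\kappa)\log n$ and is continued along its tangent beyond that point.

Functions are defined on $[x_0,\infty)$ and extended linearly to the left. We have $J(m_n)\le C\log n$. With probability tending to one, $m_n(X_i)=m(X_i)$ for all $i$, and we work on that event.

### 4.2. The estimated smoothing parameter

**Lemma 3.** *With probability tending to one, $c(n\log n)^{-4/5}\le\hat\lambda\le Cn^{-4/5}$.*

*Proof.* By the law of large numbers, $M\le C$, $N\ge cn$ and $\hat\sigma^2\le N^{-1}\sum_iR_iY_i^2\le C$ with probability tending to one.

*Upper bound.* If $\hat\lambda>n^{-2}$, the derivative of (4) with respect to $1/\lambda$ is nonnegative at $\hat\lambda$. That is,

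$$\sum_jk_j(1-s_j)^2z_j^2\le\hat\sigma^2\sum_jk_j(1-s_j).$$

By Lemma 1, the right side is at most $C\min(1,\hat\lambda^{3/4})$. Also $1-s_j\ge c\min(1,\hat\lambda)$. Hence

$$\sum_jk_jz_j^2\le C\max(1,\hat\lambda^{-5/4}).$$

Because $m$ is not linear, some smooth compactly supported $g$ has nonzero covariance, among respondents, with the residual from the best linear approximation to $m$. Thus $n^{-1}\sum_jg_jz_j$ has a nonzero limit in probability. By (3), $\sum_jk_jz_j^2\ge(\sum_jg_jz_j)^2/\{nJ(g)\}\ge cn$. The upper bound follows.

*Lower bound.* Fix a unit interval to the right of $\max(x_0,0)$ and divide it into $j+2$ equal parts. By Chernoff's bound, with probability tending to one the middle third of every part contains at least $cn/j$ respondents, simultaneously for all $j\le\sqrt n$. Place a rescaled smooth bump in each part. On the span of these bumps, $P_n(Rg^2)\ge cj^{-4}J(g)$. Removing the two fixed effects and using interlacing gives $k_j\ge cj^{-4}$ for $j\le\sqrt n$. Together with Lemma 1, this gives

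$$c\lambda^{-1/4}\le\sum_js_j^2\le\sum_js_j\le C\lambda^{-1/4}\qquad(n^{-2}\le\lambda\le1). \tag{5}$$

Write $z_j=\theta_j+\zeta_j$, where $\theta_j$ comes from $m_n$ and $\zeta_j$ from the errors. By (3), $\sum_j(1-s_j)\theta_j^2\le n\lambda J(m_n)$.

Condition on all $(X_i,R_i)$. A sum $\sum_jt_j\zeta_j^2$ then has mean $\sigma^2\sum_jt_j$ and variance at most $C\sum_jt_j^2$. Applying this at $\lambda=n^{-2}$, and using that $Q$ is increasing, gives $\hat\sigma^2\ge Q(n^{-2})/N=\sigma^2+o_p(1)$.

By (5), the sum $\sum_js_j(1-s_j)\zeta_j^2$ has mean at most $(1-c_1)\sigma^2\sum_js_j$ for some $c_1>0$, and variance at most $C\sum_js_j$. Apply Chebyshev's inequality on a geometric grid in $[n^{-2},Cn^{-4/5}]$ with fixed ratio close to one. The failure probabilities are $O(\lambda^{1/4})$, and their sum is $O(n^{-1/5})$. Between neighboring grid points, $s_j$ and $s_j(1-s_j)$ change by at most the grid ratio. Hence, with probability tending to one,

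$$\sum_js_j(1-s_j)\zeta_j^2\le(1-c_1/2)\sigma^2\sum_js_j$$

throughout this range.

Since $\hat\lambda<\infty$, the derivative of (4) with respect to $\lambda$ is nonnegative at $\hat\lambda$. This says that $\sum_js_j(1-s_j)z_j^2\ge\hat\sigma^2\sum_js_j$. The triangle inequality now yields

$$n\hat\lambda J(m_n)\ge c\sum_js_j\ge c\hat\lambda^{-1/4},$$

which is the lower bound. ∎

### 4.3. The weights implied by the spline

Define two inner products on the functions with $J(f)<\infty$:

$$\langle f,g\rangle_\lambda=\int fg\,p_1+\lambda J(f,g),\qquad \langle f,g\rangle_{n,\lambda}=P_n(Rfg)+\lambda J(f,g).$$

For small $\lambda$, define $L$, $D$ and $\delta$ by

$$\lambda=e^{-(\beta-\eta)L},\qquad D=e^{(1-\kappa)L/2},\qquad \delta(x)=e^{(\beta-\eta)(x-L)/4}.$$

Then $\delta^4$ is of order $\lambda b/p_1$.

On a unit interval $I$, and for a constant $\delta\le1$, the rescaled Sobolev inequality is

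$$\delta\sup_If^2+\delta^3\sup_If'^2+\delta^2\int_If'^2\le C\int_I(f^2+\delta^4f''^2). \tag{6}$$

Apply (6) to the left of $L$ and Taylor's formula to the right. This gives $f(x)^2\le K(x)\|f\|_\lambda^2$, where

$$K(x)=Ce^{\beta x}/\delta(x)\quad(x\le L),\qquad K(L+y)=C(1+y)^3e^{\beta L+\eta y}\quad(y>0). \tag{7}$$

Let $v(x)=e^x$ for $x\le L$ and $v(L+y)=e^L(1+y)$ for $y>0$. Put $\xi=1-R-Rv(X)$. Since $E(\xi g)=\int_L^\infty(e^x-v)g\,p_1$, direct integration gives

$$|E(\xi g)|\le CD\|g\|_\lambda,\qquad \lambda J(v)\le CD^2. \tag{8}$$

By Lemma 3 we may restrict $\lambda$ to $\mathcal L_n=[n^{-4/5}/\log n,\;n^{-4/5}\log n]$. Unless stated otherwise, $L,D,\delta,K,v$ and the norm $\|\cdot\|$ are now those belonging to $\lambda_*=n^{-4/5}$. We write $A\lessapprox a_n$ if $\sup_{\lambda\in\mathcal L_n}|A|=O_p(n^ta_n)$ for every $t>0$.

The variance formula for an average in a Hilbert space gives, for any random variable $V$,

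$$E\sup_{\|g\|\le1}|(P_n-E)(Vg)|^2\le n^{-1}E\{V^2K(X)\}. \tag{9}$$

Apply the same formula in Hilbert–Schmidt norm to

$$\Delta=\sup_{\|f\|,\|g\|\le1}|(P_n-E)(Rfg)|.$$

It gives $E\Delta^2\le n^{-1}\int K^2p_1\le Ce^{\beta L}/n$. This is a negative power of $n$, because $\beta>5\eta$. So, with probability tending to one, for all $f$ and all $\lambda\in\mathcal L_n$,

$$\|f\|^2/(2\log n)\le\|f\|_{n,\lambda}^2\le2\log n\,\|f\|^2. \tag{10}$$

Let $\rho_0(x)=e^{\eta(L-x)_+/2}$. Integrating (7) gives

$$\int Kp_1\le Cn^{1/5},\quad E(\xi^2K)\le CL(e^{2L}+n^{1/5}),\quad E(\xi^2\rho_0^2K)\le CL(e^{2L}+e^{\eta L}n^{1/5}). \tag{11}$$

In the last two bounds, the integrand to the left of $L$ is at most a constant multiple of an exponential function, which we bound by its endpoint values. The integrals to the right of $L$ converge because $\eta<\kappa$. Note also that $e^Ln^{-1/2}=D(e^{\beta L}/n)^{1/2}\le D$.

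As in the kernel ridge papers cited in Section 1, we pass to the weights implied by the fit. Define $\hat h$ by

$$\langle\hat h,g\rangle_{n,\lambda}=P_n\{(1-R)g\}\quad\text{for all }g,$$

and put $d=\hat h-v$. The normal equations for (1) give $P_n\{(1-R)\hat f\}=P_n(R\hat hY)$. Combining this with the defining equation at $g=m_n$ gives the exact identity

$$\hat\mu_P=P_n\{m+R(1+v)\varepsilon\}+P_n(Rd\varepsilon)-\lambda J(m_n,\hat h). \tag{12}$$

**Lemma 4.** *We have $\|d\|\lessapprox D+n^{-2/5}$ and $P_n(Rd\varepsilon)\lessapprox n^{-1/2}(D+n^{-2/5})$.*

*Proof.* For all $g$,

$$\langle d,g\rangle_{n,\lambda}=P_n(\xi g)-\lambda J(v,g). \tag{13}$$

Taking $g=d$ and using (8)–(11) proves the first claim.

The derivative $\dot d$ with respect to $\log\lambda$ satisfies $\langle\dot d,g\rangle_{n,\lambda}=-\lambda J(\hat h,g)$. Hence

$$P_n(R\dot d^{\,2})\le\lambda J(\hat h)\lessapprox(D+n^{-2/5})^2 .$$

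By (10), $P_n(Rd^2)$ obeys the same bound. Now

$$\sup_{\mathcal L_n}|P_n(Rd\varepsilon)|\le|P_n(Rd_{\lambda_*}\varepsilon)|+\int_{\mathcal L_n}|P_n(R\dot d\,\varepsilon)|\,d\log\lambda .$$

The functions $d$ and $\dot d$ depend only on the $(X_i,R_i)$. Taking conditional expectations given these proves the second claim. ∎

If $\kappa>1$, then $D$ is a negative power of $n$ and $E\{R(e^X-v)^2\}\le CD^2$. Equation (12) then becomes

$$\hat\mu_P=P_n(m+Rw\varepsilon)-\hat\lambda J(m_n,v)-\hat\lambda J(m_n,d)+o_p(n^{-1/2}). \tag{14}$$

Since $m''$ is bounded,

$$\lambda J(m_n,v)\lessapprox\lambda_*e^{(1-\eta)L}=e^{-\kappa L}. \tag{15}$$

### 4.4. Proof of Theorem 2

Here $\eta=0$, so $e^{\beta L}=n^{4/5}$ and $\lambda_*^{1/2}D=e^{-\kappa L}=n^{-4\kappa/(5\beta)}$.

*Part (a).* By the Cauchy–Schwarz inequality and Lemma 4,

$$\lambda J(m_n,d)\lessapprox\lambda_*^{1/2}\|d\|\lessapprox e^{-\kappa L}+n^{-4/5}.$$

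We have $4\kappa/(5\beta)>1/2$ exactly when $\kappa>5/3$. Now apply (14) and (15).

*Part (b).* The normal equations give

$$\langle\hat f-m_n,g\rangle_{n,\lambda}=P_n(R\varepsilon g)-\lambda J(m_n,g).$$

So (9)–(11) imply $\|\hat f-m_n\|\lessapprox n^{-2/5}$. Also,

$$\hat\mu_C-P_n(m+Rw\varepsilon)=P_n\{(1-Rw)(\hat f-m_n)\}.$$

Given $X$, the factor $1-Rw$ has mean zero and variance $e^X$. For $\kappa>1$, (7) gives $E(e^XK)\le CL(e^{2L}+n^{1/5})$. By (9), the last display is

$$\lessapprox n^{-9/10}\big(n^{4/(5\beta)}+n^{1/10}\big),$$

which is $o_p(n^{-1/2})$ because $\beta>2$.

*Part (c), reduction to a deterministic problem.* The claim about $\hat\lambda$ is Lemma 3. Define $h$ by $\langle h,g\rangle_\lambda=\int g\,p_0$ for all $g$. Then $\langle h-v,g\rangle_\lambda=E(\xi g)-\lambda J(v,g)$, so $\|h-v\|\lessapprox D$ by (8). Furthermore,

$$\langle\hat h-h,g\rangle_{n,\lambda}=(P_n-E)(\xi g)-(P_n-E)\{R(h-v)g\}.$$

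Since $\Delta=O_p(n^{-1/10})$, it follows that $\|\hat h-h\|\lessapprox n^{-1/10}D+n^{-2/5}$. Therefore

$$\lambda J(m_n,\hat h-h)\lessapprox n^{-1/10}e^{-\kappa L}+n^{-4/5}.$$

Next, $E\{R(1+v)^2\}\le CL(1+D^2)$. With Lemma 4, this shows that the first two terms of (12) differ from $\mu$ by

$$\lessapprox n^{-1/2}(1+D)=n^{-1/2}+n^{-1/10}e^{-\kappa L}.$$

For $\kappa<5/3$, all these errors are smaller than $e^{-\kappa L}$ by a power of $n$. It remains to evaluate $-\lambda J(m_n,h)$ uniformly on $\mathcal L_n$.

*Part (c), the shape of the error in the tail.* Let

$$\Psi(s)=-2\beta^{4s/\beta-3}\,\Gamma(s/\beta)^3/\Gamma(1-s/\beta).$$

This function satisfies $\Psi(s+\beta)=-s^4\Psi(s)$. Its only pole in $\operatorname{Re}s>-\beta$ is at 0, with leading term $-2/s^3$. By Stirling's formula it decays exponentially along vertical lines, uniformly in strips of finite width.

Let $G$ be its inverse two-sided Laplace transform, taken along any line $\operatorname{Re}s=a>0$. The functional equation and Fourier inversion give

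$$G^{(4)}(y)+e^{-\beta y}G(y)=0,\qquad \int G(y)e^{-\kappa y}dy=\Psi(\kappa). \tag{16}$$

Moving the contour to the right shows that $G$ and its derivatives are $O(e^{ay})$ for every $a>0$. Moving it to $\operatorname{Re}s=-\beta/2$ shows that, as $y\to\infty$,

$$G(y)=-y^2+(\text{a linear function})+O(e^{-\beta y/2}),$$

and this expansion may be differentiated.

*Part (c), evaluation of the bias.* For the rest of the proof, let $L,D,K,v$ belong to $\lambda$ itself. Then $\|h-v\|_\lambda\le CD$ by (8), and (6) and (7) give

$$|h(L+y)|\le Ce^L(1+y_+)^{3/2},\qquad |h(x_0)|+|h'(x_0)|\le C(1+\lambda^{-3/8}D). \tag{17}$$

Define $L_0$ by $\lambda=c_0e^{-\beta L_0}$, so that $L_0-L$ is constant. Put $G_0(x)=G(x-L_0)$ and $F(x)=x^2+G_0(x)$. Then $F''$ and $F'''$ are bounded at $x_0$ and decay exponentially at infinity. By (16), $\lambda F^{(4)}=-c_0e^{-\beta x}G_0$. Integrating by parts twice, and using (17) and $D=\lambda^{\kappa/\beta-1/2}$, we get

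$$\lambda J(h,F)=-\int hG_0\,c_0e^{-\beta x}dx+O(\lambda+\lambda^{\kappa/\beta+1/8}).$$

Take $g=F-m_n$ in the definition of $h$. In the integrals against $p_0$ and $hp_1$, replacing $F-m_n$ by $G_0$ costs $O(n^{-2})$. Hence

$$-\lambda J(m_n,h)=\int G_0\,p_0-\int hG_0\,(p_1-c_0e^{-\beta x})\,dx+o(\lambda^{\kappa/\beta}).$$

Substitute $x=L_0+y$. Both $p_0(x)e^{\kappa x}$ and $p_1(x)e^{\beta x}$ are bounded and converge to $c_0$. By (17) and dominated convergence, the second integral is $o(e^{-\kappa L_0})$. The first is

$$\{1+o(1)\}\,c_0e^{-\kappa L_0}\Psi(\kappa)=\{1+o(1)\}\,c_0^{1/\beta}\lambda^{\kappa/\beta}\Psi(\kappa).$$

Finally, $\Psi(\kappa)=-2\beta^{1-4/\beta}\Gamma(\kappa/\beta)^3/\Gamma(1/\beta)$, which proves (c). ∎

## 5. A penalty that depends on the propensity

The failure in Theorem 2(c) suggests relaxing the penalty where response is unlikely. Spatially varying penalties are familiar (Ruppert and Carroll, 2000). Here a fixed one is enough:

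$$J(f)=\int f''(x)^2\,\pi(x)^{2/5}dx .$$

In the mixed-model formulation with knots, this corresponds to giving each knot coefficient a variance proportional to $w^{2/5}$ at that knot. There is still one variance component for the spline, estimated by REML, and the method does not use $\kappa$.

**Theorem 3.** *Assume (A1) and (A2), and let $\eta=2/5$. Then $\hat\mu_P$ is efficient whenever $\kappa>1$, that is, whenever the semiparametric variance bound is finite.*

*Proof.* Now $e^{-\kappa L}=n^{-4\kappa/(5\kappa+3)}$, and the exponent exceeds 1/2 in absolute value exactly when $\kappa>1$. By (14) and (15), it suffices to prove that

$$\lambda J(m_n,d)\lessapprox e^{-\kappa L}+n^{-4/5}. \tag{18}$$

The bound in Lemma 4 is too crude for this. We localize it with an exponential weight, in the manner of Agmon (1982).

Put $L_1=L-\sqrt{\log n}$. Choose a smooth $\varphi$ that vanishes on $[L_1,\infty)$, lies within 1 of $\eta(L_1-x)_+/2$, and has its first two derivatives bounded by a constant. Set $\rho=e^\varphi$ and $u=\rho d$. Then $n^{-o(1)}\le\rho/\rho_0\le e$.

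Differentiation gives

$$\rho d''=u''+r_1,\qquad (\rho u)''/\rho=u''+r_2,\qquad |r_i|\le C(|u|+|u'|)\,1(x<L_1).$$

Applying (6) on unit intervals and summing, we obtain

$$\lambda_*\int r_i^2\,b\le C\delta(L_1)^2\|u\|^2 .$$

The factor $\delta(L_1)=e^{-c\sqrt{\log n}}$ is smaller than every negative power of $\log n$. Therefore (10) implies, with probability tending to one,

$$\langle d,\rho u\rangle_{n,\lambda}=P_n(Ru^2)+\lambda\int(u''+r_1)(u''+r_2)\,b\;\ge\;\frac{\|u\|^2}{4\log n}.$$

By (13), the left side equals

$$(P_n-E)(\xi\rho u)+E(\xi\rho u)-\lambda J(v,\rho u).$$

We bound the three terms in turn.

1. By (9) and (11), the first is at most $\|u\|$ times a quantity $\lessapprox D+e^{\eta L/2}n^{-2/5}$.
2. The second involves only $x>L$, where $\rho=1$. By (8) it is at most $CD\|u\|$.
3. The third has absolute value $\lambda|\int\rho v''(u''+r_2)\,b|$. Since $\lambda_*\int_{x_0}^L\rho_0^2e^{2x}b\le CD^2$, this is at most $C(\log n)D\|u\|$.

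It follows that $\|u\|\lessapprox D+e^{\eta L/2}n^{-2/5}$.

Finally, $\lambda_*b/\rho_0^2\le Ce^{-\beta L}$ on $[x_0,\infty)$, and $m_n''$ is bounded and supported on an interval of length $O(\log n)$. The Cauchy–Schwarz inequality gives

$$\lambda J(m_n,d)=\lambda\int(m_n''/\rho)(u''+r_1)\,b\;\lessapprox\;e^{-\beta L/2}\big(D+e^{\eta L/2}n^{-2/5}\big)=e^{-\kappa L}+n^{-4/5}.$$

This proves (18). ∎

## 6. Conclusions

Table 1 collects the results for weights with finite mean.

**Table 1. Behavior of the REML-tuned estimators under (A1) and (A2).**

| Estimator | $1<\kappa<5/3$ | $\kappa>5/3$ |
|---|---|---|
| Prediction, standard penalty | error can be $n^{-4\kappa/(5\kappa+5)+o(1)}$ | efficient |
| Calibration, standard penalty | efficient | efficient |
| Prediction, penalty weighted by $\pi^{2/5}$ | efficient | efficient |

The conjecture of Little and An is thus correct well beyond bounded weights, and Theorem 1 shows that its mechanism does not need a correct outcome model. It fails for the standard penalty in a range of tail indices where efficient estimation is still possible.

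The results have several limitations. Theorems 2 and 3 are pointwise asymptotic statements. They assume a known propensity bounded away from one, constant error variance and no additional parametric terms; only Theorem 1 is free of these restrictions. We have not treated the boundary case $\kappa=5/3$, a fixed finite set of knots, or tuning by cross-validation. We have also not studied the weighted penalty by simulation, so its benefit at moderate sample sizes remains to be assessed.
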